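# An Exact Solvability Condition for Cooperative Output Regulation with an Unknown Leader by Linear Time-Varying Diffusive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when discrete-time cooperative output regulation can be achieved by a linear control law that neither knows nor estimates the leader's system matrix. The laws considered are time-varying and diffusively coupled, and their memory and message dimension may grow with time. We first construct a linear distributed observer for all leaders with eigenvalues in a given finite union $\Lambda$ of continua, and all directed, possibly switching, networks with a given consensus rate. Its convergence rate $r^*$ is given by the Green function of $\Lambda$, and no observer of this class guarantees a better rate. Then, under stabilizability, detectability and nonresonance assumptions, we show that the followers can be driven to their regulated steady state if $r^*\le1$ and, for pure tracking problems, only if $r^*\le1$. In particular, one linear law serves all nonresonant leaders without exponentially growing modes, whatever their order. These results assume noise-free signals. Finally, we show that the noise gain of a convergent linear observer must diverge when the unknown frequencies fill a set of positive measure.

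## I. Introduction

Cooperative output regulation asks a group of followers to track references and reject disturbances produced by a leader that only some of them can hear. Su and Huang [2] solved the linear problem with a distributed observer, which places a copy of the leader's matrix $S$ in every follower.

Much of the later work reduces what has to be known about $S$. The adaptive distributed observer of Cai et al. [3] and its discrete-time version by Huang [1] need $S$ only at the children of the leader. In [1], the eigenvalues of $S$ lie in the closed unit disc, and the other followers estimate $S$ by consensus and solve the regulator equations iteratively. Switching networks are treated in [4]. Leaders unknown to all agents are treated in [5] and, for a single plant, in [6], [7]. Known leaders with exponentially growing modes are treated in [8].

Each of these designs either knows the leader's model or estimates it, and estimation makes the control law nonlinear. For linear time-invariant laws of finite order, a model is indispensable by the internal model principle [9], [10]. This leaves a basic question. Can a linear time-varying law do without any model of the leader, and if so, for which leaders, networks and followers?

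We answer this question for diffusively coupled laws and the leader

$$x_0(t+1)=Sx_0(t),\qquad v(t)=C_0x_0(t)\in\mathbb R^q. \tag{1}$$

No agent knows $S$, $C_0$ or the order of $S$. It is known only that the eigenvalues of $S$ lie in a set $\Lambda$. Let $g$ be the Green function of $\Lambda$, let $\varrho$ be the consensus rate of the network, and let $Z$ consist of those zeros of the followers that appear as poles of their steady-state maps. The answer is governed by the number

$$r^*=\max\big\{|\zeta|e^{-g(\zeta)}:\ e^{-g(\zeta)}=\varrho\ \text{ or }\ \zeta\in Z\big\}. \tag{2}$$

There are three contributions. Firstly, we construct a linear observer with error $O(r^t)$ for every $r>r^*$, and prove that no observer of the class achieves any $r<r^*$. It estimates the steady state directly, so the regulator equations are never solved online. Secondly, we show that regulation is possible if $r^*\le1$, and that this condition is necessary for pure tracking. The unit-disc assumption of [1] turns out to be exactly critical: it is the condition under which one linear law can serve all networks. Finally, we identify a price of linearity. For bounded leaders, the noise gain of a convergent linear observer can stay bounded only if the set of possible frequencies has measure zero.

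Several ingredients are classical. For a stationary signal with spectrum on finitely many arcs, the rate of linear prediction is the logarithmic capacity of the spectrum, by results of Rosenblatt [11] and Babayan (see [12]). This is the limit of (2) as $\varrho\to0$ with $Z=\emptyset$. Marsden and Hazan [13] filter the output of an unknown linear system by monic Chebyshev polynomials. You and Xie [14] relate instability to connectivity when the dynamics are known. Our observer uses Newton interpolation at Leja points [15], [16]. Our lower bound uses Leja's polynomial lemma [17] and a special case of Siciak's inequality for product sets [18]. To our knowledge, the joint formula (2) and the resulting solvability condition are new.

**Notation.** $\sigma(A)$ is the spectrum of $A$, $\otimes$ is the Kronecker product, $\mathbf 1$ is a column of ones, and $\mathrm{col}$ stacks its arguments. We write $\jmath=\sqrt{-1}$ and $\|p\|_K=\max_K|p|$. The constant in $O(r^t)$ may depend on the leader, the network and the initial conditions.

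## II. Problem Formulation

The followers are

$$
\begin{aligned}
x_i(t+1)&=A_ix_i+B_iu_i+E_iv,\\
e_i&=C_ix_i+D_iu_i+F_iv,\\
y_{mi}&=C_{mi}x_i+D_{mi}u_i+F_{mi}v,\qquad i=1,\dots,N,
\end{aligned} \tag{3}
$$

where $y_{mi}$ is measured, and the input $u_i$ and the error $e_i$ have the same dimension. The number $N$ is arbitrary. The matrices of each follower, called its *model*, come from a given finite list. We speak of *pure tracking* if $E_i=0$, $F_{mi}=0$ and $F_i\ne0$ for every model. In that case the followers learn about $v$ only through the network.

A *network* is given by weights $a_{ij}(t)\ge0$, where $1\le i\le N$, $0\le j\le N$, $a_{ii}=0$, and node $0$ is the leader. Let $H(t)\in\mathbb R^{N\times N}$ have diagonal entries $\sum_{j=0}^Na_{ij}(t)$ and off-diagonal entries $-a_{ij}(t)$. Put

$$\Phi(t,k)=(I-H(t-1))\cdots(I-H(k)),\qquad \Phi(k,k)=I.$$

For $0<\varrho<1$, let $\mathcal G(\varrho)$ be the class of networks such that, for some $c\ge1$,

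$$\|\Phi(t,k)\|_\infty\le c\varrho^{t-k},\qquad t\ge k\ge0. \tag{4}$$

Let $\mathcal G$ be the union of these classes.

We consider control laws of the form

$$
\begin{aligned}
\xi_i(t+1)&=\mathcal A(t)\xi_i+\mathcal B(t)\sum_{j=0}^Na_{ij}(t)(\chi_j-\chi_i)+\mathcal E(t)y_{mi},\qquad \xi_i(0)=0,\\
\chi_i&=\mathcal C(t)\xi_i,\qquad u_i=\mathcal D(t)\xi_i,\qquad \chi_0(t)=\sum_{s\le t}\mathcal M(t,s)v(s).
\end{aligned} \tag{5}
$$

Here $\chi_i$ is the message of agent $i$. All dimensions are finite at each time but may grow with $t$. The matrices are real, and those of a follower may depend on its model. They may not depend on the leader, the network, $N$ or the label $i$.

Call a subset of $\mathbb C$ *regular* if it is a finite union of compact connected sets, each with more than one point. We use the following assumptions.

**Assumption 1.** $\Lambda$ is regular and symmetric about the real axis.

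**Assumption 2.** Each $(A_i,B_i)$ is stabilizable and each $(C_{mi},A_i)$ is detectable.

**Assumption 3.** For each model, the inverse in

$$R_i(\lambda)=\begin{bmatrix}\lambda I-A_i&-B_i\\-C_i&-D_i\end{bmatrix}^{-1}\begin{bmatrix}E_i\\F_i\end{bmatrix} \tag{6}$$

exists for some $\lambda$.

Let $Z$ be the finite set of poles in $\mathbb C$ of all the $R_i$. A leader is *admissible* if $\sigma(S)\subset\Lambda\setminus Z$.

For a scalar or matrix function $f$ analytic near $\sigma(S)$, define

$$\langle f\rangle=\frac1{2\pi\jmath}\oint f(\lambda)C_0(\lambda I-S)^{-1}x_0(0)\,d\lambda=\sum_{\lambda\in\sigma(S)}\sum_{d<n_0}f^{(d)}(\lambda)b_{\lambda d}. \tag{7}$$

The integral is over small circles around $\sigma(S)$, $n_0$ is the order of $S$, and the vectors $b_{\lambda d}$ depend only on the leader. Thus $v(t)=\langle\lambda^t\rangle$.

For a real rational matrix $R$ with $q$ columns and no pole in $\sigma(S)$, put $v_R(t)=\langle\lambda^tR\rangle$. This signal is real. By (6), the *steady state* $\mathrm{col}(\bar x_i,\bar u_i)=v_{R_i}$ satisfies

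$$\bar x_i(t+1)=A_i\bar x_i+B_i\bar u_i+E_iv,\qquad 0=C_i\bar x_i+D_i\bar u_i+F_iv. \tag{8}$$

**Problem 1.** Given $\Lambda$, $\varrho$ and the list of models, find a law (5) such that

$$x_i-\bar x_i\to0,\qquad u_i-\bar u_i\to0,\qquad i=1,\dots,N,$$

for every admissible leader, every network in $\mathcal G(\varrho)$, every assignment of models, and all $x_0(0),\dots,x_N(0)$.

**Remark 1.** By (8), a solution gives $e_i\to0$. The steady state is $\mathrm{col}(X_i,U_i)x_0$ for a solution $(X_i,U_i)$ of the regulator equations. Unique solvability of these equations, which is assumed in [1], implies $\sigma(S)\cap Z=\emptyset$. Unlike [1], we use a common clock, start the controller at zero, and impose no bound on its internal state.

**Remark 2.** The coupling gain is absorbed in the weights. A static network lies in $\mathcal G(\varrho)$ if the spectral radius of $I-H$ is less than $\varrho$. Hence every graph with a spanning tree rooted at the leader lies in $\mathcal G$ after scaling by the gain $\mu_1$ of [1]. A switching network lies in $\mathcal G$ if its weights take finitely many values, $\sum_ja_{ij}(t)<1$, and the union of the graphs over each window of some fixed length contains such a tree [4], [19].

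## III. Linear Distributed Observer

In this section, $R$ is any real rational matrix with $q$ columns, $Z$ is its set of poles, and admissibility refers to this $Z$. A *linear observer* is a system (5) with $\mathcal E=0$ and the same matrices at all followers. Its output, now written $\eta_i=\mathcal D(t)\xi_i$, is meant to estimate $v_R$.

For a regular set $K$, let $\Omega_K$ be the unbounded component of $\mathbb C\setminus K$. Let $g_K$ be its Green function with pole at infinity, extended by zero. This function is continuous on $\mathbb C$, is positive and harmonic on $\Omega_K$, and equals $\log|\zeta|+O(1)$ at infinity [20]. Define

$$r(K,\varrho,Z)=\max\big\{|\zeta|e^{-g_K(\zeta)}:\ e^{-g_K(\zeta)}=\varrho\ \text{ or }\ \zeta\in Z\big\}, \tag{9}$$

so that $r^*=r(\Lambda,\varrho,Z)$. For $\gamma>0$, the largest modulus on the compact set $\{g_K\le\gamma\}$ is attained only at points where $g_K=\gamma$.

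We use four classical facts.

**(F1)** [20, Sec. 5.5] Every polynomial $p$ satisfies $|p(\zeta)|\le\|p\|_K\,e^{g_K(\zeta)\deg p}$ on $\mathbb C$.

**(F2)** [15], [21, Ch. V] Let $\omega_0=1$ and $\omega_{k+1}(\lambda)=(\lambda-\beta_k)\omega_k(\lambda)$, where the Leja point $\beta_k$ maximizes $|\omega_k|$ on $K$. Then, locally uniformly on $\Omega_K$,

$$\frac1k\log\frac{|\omega_k(\zeta)|}{\|\omega_k\|_K}\to g_K(\zeta). \tag{10}$$

**(F3)** [17] Let $p_t$ be polynomials of degree at most $t+d$, with $d$ fixed. If $\sup_t|p_t(\lambda)|<\infty$ for each $\lambda\in K$, then $\limsup_t\|p_t\|_K^{1/t}\le1$.

**(F4)** [20, Sec. 4.4] For domains containing infinity whose complements have positive capacity, the Green function increases with the domain. If such a domain is an increasing union of subdomains, their Green functions converge to its Green function locally uniformly.

We now construct the observer. Let $\phi_t$ be the sum of the principal parts of $\lambda^tR(\lambda)$ at the points $z\in Z$ with $g_K(z)=0$, and let $f_t=\lambda^tR-\phi_t$. Define

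$$\Theta_k(t)=f_t[\beta_0,\dots,\beta_k],\qquad \nu^k=\langle\omega_k\rangle,$$

where the square brackets denote a divided difference. If $\omega_k(\lambda)=\sum_s\omega_{ks}\lambda^s$, then $\nu^k=\sum_{s\le k}\omega_{ks}v(s)$. So node $0$ can form $\nu^k$ at time $k$ without knowing $S$.

Put $\nu_0^k(t)=\nu^k$ for $t\ge k$. Each follower runs

$$
\begin{aligned}
\nu_i^k(t+1)&=\nu_i^k(t)+\sum_{j=0}^Na_{ij}(t)\big(\nu_j^k(t)-\nu_i^k(t)\big),\qquad t\ge k,\quad \nu_i^k(k)=0,\\
\eta_i(t)&=\mathrm{Re}\sum_{k<t}\Theta_k(t)\nu_i^k(t).
\end{aligned} \tag{11}
$$

After real and imaginary parts are separated, this is a linear observer. It depends only on $K$ and $R$. Its first line is the consensus iteration that [1] applies to $S$, here applied to filtered samples of $v$.

With $\pi_i(t,k)=(\Phi(t,k)\mathbf 1)_i$, we have $\nu_i^k(t)=(1-\pi_i(t,k))\nu^k$. Therefore

$$v_R(t)-\eta_i(t)=\mathrm{Re}\,\langle\phi_t+\Delta_{i,t}\rangle,\qquad \Delta_{i,t}=f_t-\sum_{k<t}(1-\pi_i(t,k))\Theta_k(t)\omega_k. \tag{12}$$

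**Lemma 1.** Let $K$ be regular and $r>r(K,\varrho,Z)$. There are an open set $U\supset K$ and a constant $M$ such that, whenever $|\pi_i(t,k)|\le c\varrho^{t-k}$ for all $k<t$ with $c\ge1$,

$$\sup_{\lambda\in U}\|\Delta_{i,t}(\lambda)\|\le cMr^t. \tag{13}$$

Consequently, (11) gives $\eta_i-v_R=O(r^t)$ for every leader with $\sigma(S)\subset K\setminus Z$ and every network in $\mathcal G(\varrho)$.

*Proof:* Write $g=g_K$ and $\gamma=\log(1/\varrho)$. The function $g$ has at most countably many critical values on $\Omega_K$. So we can choose $\gamma'\in(0,\gamma)$, neither critical nor in $g(Z)$, with

$$e^{-\gamma'}\max\{|\zeta|:g(\zeta)\le\gamma\}<r.$$

Remove from $\{g<\gamma'\}$ a small closed disc around each $z\in Z$ with $0<g(z)<\gamma'$. Call the remaining open set $V$, and let $\Gamma$ be its positively oriented boundary.

If the discs are small enough, then $0<g<\gamma$ and $|\zeta|<re^{g(\zeta)}$ on $\Gamma$ and on the discs. By compactness, there is $\epsilon>0$ such that, on these sets,

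$$3\epsilon\le g(\zeta)<\gamma,\qquad |\zeta|\le re^{g(\zeta)-3\epsilon}. \tag{14}$$

Let $U=\{g<\epsilon\}$. Then $K\subset U\subset V$, and $f_t$ is analytic near the closure of $V$.

Each $z\in Z$ with $g(z)=0$ satisfies $|z|<r$. Hence $\phi_t=O(r^t)$ uniformly on compact sets that avoid these points. Together with (14), this gives

$$\|f_t(\zeta)\|\le M_1r^te^{t(g(\zeta)-3\epsilon)},\qquad\zeta\in\Gamma.$$

By (F1) and (F2),

$$|\omega_k(\lambda)/\omega_k(\zeta)|\le M_2e^{-k(g(\zeta)-2\epsilon)},\qquad\lambda\in U,\ \zeta\in\Gamma.$$

Thus the last term in the identity

$$\frac1{\zeta-\lambda}=\sum_{k<n}\frac{\omega_k(\lambda)}{\omega_{k+1}(\zeta)}+\frac{\omega_n(\lambda)}{\omega_n(\zeta)(\zeta-\lambda)}$$

tends to zero uniformly on $U\times\Gamma$. Cauchy's formula now yields

$$f_t=\sum_{k\ge0}\Theta_k(t)\omega_k\ \text{ on }U,\qquad\Theta_k(t)=\frac1{2\pi\jmath}\int_\Gamma\frac{f_t(\zeta)}{\omega_{k+1}(\zeta)}\,d\zeta.$$

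Since $|\zeta-\beta_k|\ge\mathrm{dist}(\Gamma,K)>0$, we obtain, for $\lambda\in U$,

$$
\begin{aligned}
\|\Theta_k(t)\omega_k(\lambda)\|&\le M_3r^te^{-\epsilon k}\max_{\zeta\in\Gamma}e^{(t-k)(g(\zeta)-3\epsilon)}\\
&\le M_3r^te^{-\epsilon k}\varrho^{-\max\{t-k,0\}}.
\end{aligned} \tag{15}
$$

On $U$ we also have

$$\Delta_{i,t}=\sum_{k<t}\pi_i(t,k)\Theta_k(t)\omega_k+\sum_{k\ge t}\Theta_k(t)\omega_k.$$

By (15), the $k$th term has norm at most $cM_3r^te^{-\epsilon k}$. Summing over $k$ proves (13). The last assertion follows from (4), (7) and (12). $\square$

The next lemma shows that this rate cannot be improved, even on small classes of leaders and networks.

**Lemma 2.** Let Assumption 1 hold, $R\ne0$ and $r>0$. Suppose that a linear observer gives $\eta_i-v_R=O(r^t)$ for all $i$, all admissible leaders of order at most two, and all static networks in $\mathcal G(\varrho)$ with $\sum_ja_{ij}=1$ for every $i$. Then $r\ge r(\Lambda,\varrho,Z)$.

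*Proof:* **Step 1: the form of the error.** On a static network, $(H\mathbf 1)_i=a_{i0}$. The stacked observer state therefore satisfies

$$\xi(t+1)=\big(I\otimes\mathcal A(t)-H\otimes\mathcal B(t)\mathcal C(t)\big)\xi(t)+(H\mathbf 1)\otimes\mathcal B(t)\chi_0(t).$$

By induction, the response to $v(t)=\lambda^tb$, with $b\in\mathbb C^q$, is

$$\eta(t)=\sum_{k=1}^t(H^k\mathbf 1)\otimes Q_{t,k}(\lambda)b.$$

Here $Q_{t,k}$ is a matrix polynomial of degree at most $t-k$ that does not depend on the network.

For $\lambda\in\Lambda\setminus Z$, the real and imaginary parts of $\lambda^tb$ come from admissible leaders of order at most two. On each network in the hypothesis, linearity thus gives

$$\mathbf 1\otimes\lambda^tR(\lambda)b-\eta(t)=O(r^t). \tag{16}$$

**Step 2: test networks.** Fix $w\in\mathbb C$ with $|w|<\varrho$. For large $N$, we can write $w/\varrho$ as a convex combination $\sum_{k=1}^{N-1}\theta_ke^{2\pi\jmath k/N}$. Let $P$ be the $N\times N$ cyclic shift and $W_0=\varrho\sum_k\theta_kP^k$. This matrix is nonnegative, with zero diagonal and row sums $\varrho$. It has a left eigenvector $\ell_0$ for $w$ whose entries are the $N$th roots of unity, so $\ell_0\mathbf 1=0$.

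Let $T=\mathrm{diag}(1+\delta,1,\dots,1)$ and $W=T^{-1}W_0T$. For small $\delta>0$, the row sums of $W$ are less than one. Define

$$a_{ij}=W_{ij}\quad(j\ge1),\qquad a_{i0}=1-\sum_{j\ge1}W_{ij}.$$

Then $I-H=W$ and $\|W^t\|_\infty\le(1+\delta)\varrho^t$, so this network is covered by the hypothesis.

The row vector $\ell=\ell_0T$ satisfies $\ell H=(1-w)\ell$ and $\ell\mathbf 1\ne0$. Multiplying (16) by $\ell\otimes I$ shows that

$$\Delta_t(\lambda,w):=\lambda^tR(\lambda)-\sum_{k=1}^t(1-w)^kQ_{t,k}(\lambda)=O(r^t) \tag{17}$$

for each $\lambda\in\Lambda\setminus Z$ and each $|w|<\varrho$.

**Step 3: a uniform bound.** From now on we work with an arbitrary nonzero entry of $R$ and the same entry of $\Delta_t$, keeping the notation. Let $a(\lambda)=\prod_{z\in Z}(\lambda-z)^m$, where $m$ exceeds all pole orders. Then $p_t=a\Delta_t$ is a polynomial in $(\lambda,w)$ of total degree at most $t+d$, for a fixed $d$. It vanishes when $\lambda\in Z$.

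Fix $\tau\in(0,\varrho)$ and $r'>r$. By (17) and (F3) on the disc $|w|\le\tau$,

$$\max_{|w|\le\tau}|p_t(\lambda,w)|=O(r'^t)\qquad\text{for each }\lambda\in\Lambda.$$

Let $M_t$ be the maximum of $|p_t|$ on $\Lambda\times\{|w|\le\tau\}$, attained at $(\lambda_t,w_t)$. Apply (F3) on $\Lambda$ to $p_t(\cdot,w_t)/r'^t$, and then let $r'\downarrow r$. This gives

$$\limsup_tM_t^{1/t}\le r. \tag{18}$$

**Step 4: the network term.** Write $g=g_\Lambda$ and $p_t=\sum_kp_{t,k}(\lambda)w^k$. Then $\deg p_{t,k}\le t+d-k$, and Cauchy's estimate gives $\|p_{t,k}\|_\Lambda\le M_t\tau^{-k}$. Setting $w=1$ and using (F1), we obtain

$$|a(\zeta)R(\zeta)|\,|\zeta|^t=|p_t(\zeta,1)|\le(t+d+1)M_t\max\{e^{g(\zeta)},1/\tau\}^{t+d}.$$

Take $t$th roots, use (18), and let $\tau\uparrow\varrho$. The result is

$$|\zeta|\le r\max\{e^{g(\zeta)},1/\varrho\}$$

outside a finite set, and hence everywhere by continuity. In particular, $|\zeta|e^{-g(\zeta)}\le r$ whenever $e^{-g(\zeta)}=\varrho$.

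**Step 5: the poles.** Let $z\in Z$, and choose an entry of $R$ with a pole at $z$, of order $l\ge1$. The function $(\lambda-z)^l\Delta_t(\lambda,0)$ is analytic near $z$. Its value at $z$ is $c_zz^t$, with $c_z\ne0$ independent of $t$. The maximum principle and (F1) give, for small $\delta>0$,

$$|c_z|\,|z|^t\le c_\delta M_t\exp\Big((t+d)\max_{|\zeta-z|=\delta}g(\zeta)\Big),$$

with $c_\delta$ independent of $t$. Taking $t$th roots and then letting $\delta\to0$ yields $|z|e^{-g(z)}\le r$. $\square$

Lemmas 1 and 2 leave open whether convergence is possible when $r^*=1$. This case matters because it contains the setting of [1].

**Lemma 3.** Let $\Lambda$ be regular. Let $\varrho_n\in(0,1)$ be nondecreasing, with $r(\Lambda,\varrho_n,Z)\le1$ for all $n$. Then one linear observer gives $\eta_i-v_R\to0$ for all admissible leaders and all networks in $\bigcup_n\mathcal G(\varrho_n)$.

*Proof:* **Step 1: making the inequality strict.** Write $g=g_\Lambda$, $\Omega=\Omega_\Lambda$ and $\gamma_n=\log(1/\varrho_n)$. Fix $b\in\partial\Omega$, and let $J_n=\Lambda\setminus O_n$, where

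$$O_n=\{0<|\lambda-b|<\tfrac1n\}\cup\bigcup_{z\in Z}\Big(\{|\lambda-z|<\tfrac1n\}\cup\{0<\mathrm{Re}(\lambda-z)<\tfrac1n\}\Big).$$

The compact sets $J_n$ increase to $\Lambda\setminus Z$. They therefore have positive capacity for all large $n$, and we consider only such $n$. Let $\Omega_n\supset\Omega$ be the unbounded component of $\mathbb C\setminus J_n$, with Green function $g_n$.

Each $z\in Z$ is joined to infinity inside $O_n$, so $z\in\Omega_n$ and $g_n(z)>0$. The punctured disc around $b$ meets $\Omega$ but is not contained in it, because $\Lambda$ has no isolated points. It thus contains a point $b'\in\partial\Omega$, and $b'\in\Omega_n$.

By (F4), the harmonic function $g_n-g$ is nonnegative on $\Omega$. It tends to $g_n(b')>0$ at $b'$, so it is positive throughout $\Omega$. Since $g=0$ outside $\Omega$, we conclude that $g_n>g$ on the compact set

$$Y_n=Z\cup\{g=\gamma_n\}\subset\Omega_n.$$

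Let $K_n$ be the closed $\delta$-neighborhood of $J_n$. It is regular, since it is compact and each of its components contains a disc of radius $\delta$. By (F4), we can take $\delta$ so small that $K_n\subset\{g<\gamma_n\}$ and $g_{K_n}>g$ on $Y_n$.

The minimum principle then gives $g_{K_n}>\gamma_n$ on $\{g\ge\gamma_n\}$. So the compact set $\{g_{K_n}=\gamma_n\}$ lies in $\{g<\gamma_n\}$, and its largest modulus is strictly less than that of $\{g=\gamma_n\}$. Together with the strict inequality on $Z$, this proves

$$r(K_n,\varrho_n,Z)<1.$$

Moreover, $g_{K_n}>0$ on $Z$, so $\phi_t=0$ in the construction for $K_n$.

**Step 2: combining the observers.** Run the observers (11) for all the sets $K_n$ in parallel, starting the $n$th one from zero at time $n$. Only finitely many are active at any time. The late start replaces $\pi_i(t,k)$ by $\pi_i(t,\max\{k,n\})$. For a network satisfying (4) with $\varrho_n$, this only replaces $c$ by $c\varrho_n^{-n}$.

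Let $\Delta_{i,t}^{[n]}$ be the function (12) of the $n$th observer. By Lemma 1 and Cauchy's estimates, there are strictly increasing times $t_n\ge n$ such that

$$\max_{d\le n}\ \max_{\lambda\in K_n}\big\|\partial_\lambda^d\Delta_{i,t}^{[n]}(\lambda)\big\|\le\frac cn,\qquad t\ge t_n,$$

for every network satisfying (4) with $\varrho_n$ and $c$. The times $t_n$ do not depend on the network or the leader.

Use the output of the $n$th observer for $t_n\le t<t_{n+1}$, and the output zero before the first of these intervals. Now fix an admissible leader and a network in some $\mathcal G(\varrho_m)$. For all large $n$, we have $\sigma(S)\subset K_n$, the order of $S$ is at most $n$, and (4) holds with $\varrho_n$ and the same $c$. By (7) and (12), the error on $[t_n,t_{n+1})$ is $O(1/n)$. $\square$

## IV. Main Result

We now apply the observer with $R$ equal to the stack of $I_q$ and the matrices (6) of all the models. The pole set of $R$ is the set $Z$ of Section II. From its observer output, follower $i$ reads estimates $\eta_i^v,\eta_i^x,\eta_i^u$ of $v,\bar x_i,\bar u_i$.

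Choose $K_{xi}$ and $L_i$ so that $A_i+B_iK_{xi}$ and $A_i+L_iC_{mi}$ are Schur. Let $\hat x_i(0)=0$ and

$$
\begin{aligned}
u_i&=K_{xi}(\hat x_i-\eta_i^x)+\eta_i^u,\\
\hat x_i(t+1)&=A_i\hat x_i+B_iu_i+E_i\eta_i^v+L_i(C_{mi}\hat x_i+D_{mi}u_i+F_{mi}\eta_i^v-y_{mi}).
\end{aligned} \tag{19}
$$

Together with a linear observer, (19) is a law of the form (5).

**Theorem 1.** Let Assumptions 1–3 hold, and let $r^*=r(\Lambda,\varrho,Z)$.

(i) If $r^*\le1$, Problem 1 is solvable.

(ii) Let $r$ exceed $r^*$ and the spectral radii of all $A_i+B_iK_{xi}$ and $A_i+L_iC_{mi}$. Then the law (11), (19) with $K=\Lambda$ makes $x_i-\bar x_i$, $u_i-\bar u_i$ and $e_i$ of order $O(r^t)$ in all the cases listed in Problem 1.

(iii) For pure tracking, no law (5) makes these errors $O(r^t)$ in all these cases with $r<r^*$. In particular, **for pure tracking, Problem 1 is solvable if and only if $r^*\le1$.**

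*Proof:* Let $\tilde x_i=x_i-\bar x_i$, $\tilde u_i=u_i-\bar u_i$ and $\check x_i=\hat x_i-x_i$. From (3), (8) and (19),

$$
\begin{aligned}
\check x_i(t+1)&=(A_i+L_iC_{mi})\check x_i+(E_i+L_iF_{mi})(\eta_i^v-v),\\
\tilde u_i&=K_{xi}\tilde x_i+K_{xi}\check x_i-K_{xi}(\eta_i^x-\bar x_i)+(\eta_i^u-\bar u_i),\\
\tilde x_i(t+1)&=A_i\tilde x_i+B_i\tilde u_i,\qquad e_i=C_i\tilde x_i+D_i\tilde u_i.
\end{aligned}
$$

This is a cascade of two Schur systems driven by the observer error. Part (i) follows from Lemma 3 with $\varrho_n=\varrho$, and Part (ii) follows from Lemma 1.

For Part (iii), take a law that achieves $O(r^t)$. Give all followers the same model and set $x_i(0)=0$. Since $E_i=0$ and $F_{mi}=0$, the closed loop is itself a linear observer, with state $\mathrm{col}(x_i,\xi_i)$ and output $\mathrm{col}(x_i,u_i)$. It estimates $v_{R_i}$ with error $O(r^t)$.

Run these observers in parallel, one for each model. The result is a linear observer for the stack of the $R_i$, which is nonzero and has pole set $Z$. Lemma 2 gives $r\ge r^*$. A solution of Problem 1 has bounded errors, so the choice $r=1$ shows that $r^*\le1$ is necessary. $\square$

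**Remark 3.** If $S$ is known and $C_0=I$, the standard distributed observer has error transition matrix $\Phi(t,k)\otimes S^{t-k}$. It converges for all leaders and networks in the class when $\varrho\max_\Lambda|\lambda|<1$. Formula (2) shows what changes when $S$ is unknown: $\Lambda$ is replaced by the larger set $\{e^{-g}\ge\varrho\}$, and each $z\in Z$ must satisfy $|z|\le e^{g(z)}$. The latter condition is automatic for $|z|\le1$.

Next, we return to the leaders considered in [1].

**Theorem 2.** Let Assumptions 2 and 3 hold.

(i) There is one law (5), depending only on the list of models, that gives $x_i-\bar x_i\to0$, $u_i-\bar u_i\to0$ and $e_i\to0$ for every network in $\mathcal G$ and every leader, of any order, with $\sigma(S)\subset\{|\lambda|\le1\}\setminus Z$.

(ii) For pure tracking, suppose that a leader satisfies $\limsup_t\|F_1v(t)\|^{1/t}>1$. Then no law (5), even one designed for this leader, keeps $e_1$ bounded on all networks in $\mathcal G$.

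*Proof:* For the closed unit disc $\Lambda$, we have $g(\zeta)=\max\{0,\log|\zeta|\}$. Hence $r(\Lambda,\varrho,Z)=1$ for every $\varrho$ and every $Z$. Lemma 3 with $\varrho_n=n/(n+1)$, followed by (19), proves Part (i).

For Part (ii), take $N=1$, $x_1(0)=0$ and $a_{10}=h\in(0,1]$. These networks lie in $\mathcal G$. The error $e_1(t)$ is a polynomial in $h$ of degree at most $t$, and its value at $h=0$ is $F_1v(t)$. If it is bounded for each $h\in(0,1]$, then (F3) and (F1) on $[\delta,1]$ give

$$\limsup_t\|F_1v(t)\|^{1/t}\le e^{g_{[\delta,1]}(0)}=\frac{1+\sqrt\delta}{1-\sqrt\delta}.$$

Letting $\delta\to0$ gives a contradiction. $\square$

Thus, for the leaders of [1], convergence requires neither knowledge nor estimation of $S$. Noise changes the picture.

On a given network, a linear observer of $v$ has the form $\eta_i(t)=\sum_{s<t}G_i(t,s)v(s)$. If white noise of unit covariance is added to the samples of $v$, the resulting variance of $\eta_i(t)$ is the *noise gain*

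$$\kappa_i(t)=\sum_{s<t}\|G_i(t,s)\|_F^2.$$

The following result is a network form of the Kolmogorov–Szegő alternative in prediction theory (see [12]).

**Theorem 3.** Let $\Lambda$ be a countable union of closed subsets of the unit circle, symmetric about the real axis. Consider all leaders with $S$ diagonalizable and $\sigma(S)\subset\Lambda$.

(i) Suppose $\Lambda$ has positive arc measure. If a linear observer gives $\eta_i-v\to0$ for all these leaders on some network, then $\kappa_i(t)\to\infty$ on that network.

(ii) Suppose $\Lambda$ has measure zero. Then one linear observer gives $\eta_i-v\to0$ and $\kappa_i(t)\to0$ for all these leaders and all networks in $\mathcal G$.

*Proof:* Let $m$ be normalized arc measure.

(i) The monic polynomials $p_t(\lambda)=\lambda^t-\sum_{s<t}[G_i(t,s)]_{11}\lambda^s$ tend to zero on $\Lambda$. By Egorov's theorem, $|p_t|\le\epsilon_t\to0$ on a set of measure $\theta>0$. Jensen's formula, concavity of the logarithm and Parseval's identity give

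$$0\le\int\log|p_t|\,dm\le\theta\log\epsilon_t+\frac12\int\log(1+|p_t|^2)\,dm\le\theta\log\epsilon_t+\frac12\log(2+\kappa_i(t)).$$

Hence $\kappa_i(t)\to\infty$.

(ii) Let compact sets $J_n$ increase to $\Lambda$. We claim that $(1,0)$ lies in the closed span of the pairs $(\lambda^{-k},\lambda^{-k})$, $k\ge1$, in $C(J_n)\times L^2(m)$.

A functional annihilating these pairs is given by a measure $\mu$ on $J_n$ and $f\in L^2(m)$ with $\int\lambda^{-k}(d\mu+f\,dm)=0$ for all $k\ge1$. By the F. and M. Riesz theorem [22], a measure with this property is absolutely continuous. Since $m(J_n)=0$, we get $\mu=0$. The functional thus annihilates $(1,0)$, and the claim follows from the Hahn–Banach theorem.

Hence there are coefficients $\psi_{nk}$, $1\le k\le l_n$, with

$$\Big\|1-\sum_k\psi_{nk}\lambda^{-k}\Big\|_{J_n}\le\frac1n,\qquad\sum_k|\psi_{nk}|^2\le\frac1{n^2}.$$

Run the first line of (11) with $\nu^k=v(k)$. For large $t$, set $\eta_i(t)=\mathrm{Re}\sum_k\psi_{nk}\nu_i^{t-k}(t)$, where $n=n(t)\to\infty$ and $l_n\le t$. Then

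$$v(t)-\eta_i(t)=\mathrm{Re}\Big[v(t)-\sum_k\psi_{nk}v(t-k)\Big]+\mathrm{Re}\sum_k\psi_{nk}\pi_i(t,t-k)v(t-k).$$

The first term is $O(1/n)$ once $\sigma(S)\subset J_n$. So is the second, because $v$ is bounded and $|\pi_i(t,t-k)|\le c\varrho^k$. Finally, $\kappa_i(t)\le q(1+c)^2/n^2$. $\square$

**Remark 4.** By Part (i), the noise gain of the observer in Theorem 2 diverges, and no linear redesign can prevent this. Part (ii) applies, for example, to the set of all roots of unity, and hence to periodic signals of unknown period.

## V. Examples

We evaluate (2) for three sets.

**A disc.** Let $\Lambda=\{|\lambda-a|\le s\}$ with $a$ real, and let $R=I$. Outside $\Lambda$ we have $e^{-g(\zeta)}=s/|\zeta-a|$, so

$$r^*=\varrho|a|+s.$$

The nodes $\beta_k=a$ lie in $\Lambda$ and satisfy (10), which is all that Lemma 1 uses. With them, $\Theta_k(t)=\binom tka^{t-k}I$. On a static network, the binomial theorem gives

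$$\mathbf 1\otimes v(t)-\eta(t)=(I\otimes C_0)\big(a(I-H)\otimes I+I\otimes(S-aI)\big)^t(\mathbf 1\otimes x_0(0)).$$

The matrix raised to the power $t$ has spectral radius at most $\varrho|a|+s$, which confirms Lemma 1 directly in this case.

**A frequency band.** Let $\Lambda=\{e^{\jmath\theta}:|\theta|\le\alpha\}$ with $0<\alpha<\pi$, and put $s=\sin(\alpha/2)$. The map $\zeta=u(su+1)/(u+s)$ sends $|u|>1$ conformally onto $\Omega_\Lambda$, and $e^{g(\zeta)}=|u|$. On $|u|=1/\varrho$, the modulus of $\zeta$ is largest at $u=1/\varrho$. For $Z=\emptyset$, this gives

$$r^*=\frac{\varrho+\sin(\alpha/2)}{1+\varrho\sin(\alpha/2)}<1.$$

In the four-follower example of [1], the followers are controllable and observable and have no zeros. With the gain $0.3$ used there, the network lies in $\mathcal G(0.952)$. The leader has frequency $\pi/4$. If the agents know only that its eigenvalues lie on the arc with $\alpha=\pi/3$, Theorem 1 gives $e_i=O(0.984^t)$.

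**An unstable leader and a nonminimum phase follower.** Let $\Lambda=[-a,a]$ with $1<a<2$. Consider

$$x_i(t+1)=u_i,\qquad e_i=-zx_i+u_i-v,\qquad y_{mi}=x_i,$$

where $z>a$. This is a pure tracking problem with $Z=\{z\}$. The map $\zeta=a(u+1/u)/2$ gives

$$r^*=\max\Big\{\frac{a(1+\varrho^2)}2,\ \frac{az}{z+\sqrt{z^2-a^2}}\Big\}.$$

Hence Problem 1 is solvable if and only if

$$\max\{\varrho,\,1/z\}\le\sqrt{(2-a)/a}.$$

## VI. Conclusion

We have studied discrete-time cooperative output regulation by linear time-varying diffusive laws that contain no model of the leader. A single number, built from the Green function of the set of possible eigenvalues, the consensus rate and the followers' zeros, gives the optimal observer rate. For pure tracking, it also gives the exact solvability condition. One such law serves all nonresonant leaders allowed in [1], at the price of a diverging noise gain.

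Our observers use messages of growing dimension, and the control law uses exact follower models. The best achievable rates under a bound on the message dimension, or with uncertain followers, are not determined here.
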